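# How many relaxed equations must be restored in quadratic problems with two quadratic constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convex relaxations of a quadratic problem replace some quadratic equations with inequalities. We ask how many of these equations must be restored to recover the optimal value. For problems with two quadratic constraints whose Shor relaxation is strictly feasible and attains its optimum, we prove that two scalar equations suffice in every dimension. One suffices if the Hessians are simultaneously diagonalizable. The equations are read off a solution of the relaxation, and neither number can be lowered. For separable problems with two ellipsoidal constraints and one linear constraint, instead, all the coordinate equations may be needed.

**Keywords:** Quadratic problems; Trust region; Convex relaxations; Spatial branching

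## 1. Introduction

We consider the problem

$$
p^*=\inf\{f_0(x):\ f_1(x)\le 0,\ f_2(x)\le 0\},\qquad f_k(x)=x^TQ_kx+2q_k^Tx+r_k, \tag{1}
$$

where $x\in\mathbb R^n$. When both constraints are ellipsoidal, this is the Celis–Dennis–Tapia (CDT) problem. For a quadratic function $f$ with quadratic part $x^TQx$, we write

$$f[x,\Sigma]=f(x)+\operatorname{tr}(Q\Sigma).$$

With $\Sigma=X-xx^T$, the Shor relaxation of (1) is

$$
\min\{f_0[x,\Sigma]:\ f_1[x,\Sigma]\le0,\ f_2[x,\Sigma]\le 0,\ \Sigma\succeq O\}. \tag{2}
$$

If $Q_0,Q_1,Q_2$ are simultaneously diagonalizable (SD), a change of variables gives $f_k(y)=\sum_i(a_{ki}y_i^2+b_{ki}y_i)+r_k$. Then (2) is equivalent to the relaxation studied by Ben-Tal and den Hertog [4] and by Locatelli [13]:

$$
\begin{aligned}
\min\quad&\textstyle\sum_i(a_{0i}z_i+b_{0i}y_i)+r_0\\
&\textstyle\sum_i(a_{ki}z_i+b_{ki}y_i)+r_k\le0&&k=1,2\\
&y_i^2\le z_i&&i=1,\dots,n.
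\end{aligned}\tag{3}
$$

Sufficient conditions for the exactness of these relaxations are given in [4,9,13,14,21], and necessary and sufficient ones in [2,10]. When there is a gap, it can be reduced by further valid constraints [7,8,11,22,23]. Polynomial algorithms of an algebraic nature also exist [5,19].

The work closest to ours is by Anstreicher [3], who builds on [20]. He branches on an eigenvector of $\Sigma$, recomputed at each node, and reports excellent numerical results for the CDT problem. To our knowledge, it was not known whether a bounded number of directions, fixed at the root, can close the gap.

This leads to our question: *when the relaxation is not exact, how many of the relaxed equations do we have to put back?* The analogous quantity for integer programs is the integrality number [15].

For a subspace $U\subseteq\mathbb R^n$, let $p(U)$ be the optimal value of (2) with the additional requirement that $\Sigma u=0$ for all $u\in U$. Since $\Sigma\succeq O$, this amounts to $\dim U$ scalar nonconvex equations

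$$u^TXu=(u^Tx)^2,$$

one for each vector in a basis of $U$. For $J\subseteq\{1,\dots,n\}$, let $p(J)$ be the optimal value of (3) with $z_j=y_j^2$ for all $j\in J$. Setting $\Sigma_{ii}=z_i-y_i^2$ shows that $p(J)=p(\operatorname{span}\{e_j:j\in J\})$. All these values are lower bounds for $p^*$.

In Sections 2 and 3 we make the following assumption.

**Assumption 1.1.** Problem (2) attains its optimal value and has a feasible point at which both scalar inequalities are strict.

This holds, e.g., for every strictly feasible CDT problem. Under Assumption 1.1, Pataki's rank bound [16] gives an optimal solution of (2) with $\operatorname{rank}\Sigma\le1$. One equation cuts off that solution, but this does not answer our question, since the violation may reappear in another direction.

The results are organized as follows.

- In Section 2 we prove that, if $(\bar x,dd^T)$ solves (2), then $p(U)=p^*$ for $U=\operatorname{span}\{Q_1d,Q_2d\}$.
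- In Section 3 we deduce that one equation suffices in the SD case, so that it is enough to branch on one variable, known in advance.
- In Section 4 we build a CDT problem for which no single direction suffices.
- In Section 5 we add $m\ge1$ linear constraints to a separable problem. With a ball as the only quadratic constraint, $m$ equations suffice. With a second ellipsoid, all $n$ coordinate equations may be needed. For normalized data, the worst-case number needed for accuracy $\varepsilon$ is $\Theta(m/\sqrt\varepsilon)$.

## 2. The case of two quadratic constraints

We will use the S-lemma (see [18]). Let $\phi,\psi$ be quadratic functions on an affine space, with $\phi<0$ somewhere and $\psi\ge0$ wherever $\phi\le0$. Then $\psi+\tau\phi\ge0$ on the whole space for some $\tau\ge0$.

We first deal with equality constraints.

**Lemma 2.1.** *Let $g_1,g_2$ be quadratic functions with matrices $G_1,G_2$. Let $L$ be a convex quadratic function and $d$ a vector such that $L(x+td)=L(x)$ for all $x,t$. Assume that $\bar x$, $\hat x$ and $\Sigma\succeq O$ satisfy*

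$$g_k[\bar x,dd^T]=0,\qquad g_k[\hat x,\Sigma]=0,\qquad \Sigma G_kd=0,\qquad k=1,2.$$

*Then, for each $v>\max\{L(\bar x),L[\hat x,\Sigma]\}$, there exists $x$ with $g_1(x)=g_2(x)=0$ and $L(x)<v$.*

**Proof.** The set $E=\{x:L(x)<v\}$ is convex and invariant under translations along $d$. Assume by contradiction that it contains no common zero of $g_1,g_2$.

The numbers $d^TG_1d$ and $d^TG_2d$ are not both zero, since otherwise $\bar x$ would be such a zero. The statement is unaffected by a nonsingular linear recombination of $g_1,g_2$, so we may assume that $d^TG_1d=1$ and $d^TG_2d=0$.

Let $\beta_k(x)=\frac12\nabla g_k(x)^Td$, an affine function with gradient $G_kd$, and let $P=\{w:\beta_1(w)=0\}$. Every point can be written uniquely as $w+td$ with $w\in P$, and

$$
g_1(w+td)=g_1(w)+t^2,\qquad g_2(w+td)=g_2(w)+2t\beta_2(w). \tag{4}
$$

Eliminating $t$ leads to the function

$$R(w)=g_2(w)^2+4\beta_2(w)^2g_1(w).$$

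*Step 1: $R<0$ on $E\cap P$.* Suppose that $w\in E\cap P$ satisfies $g_1(w)\le0$ and $R(w)=0$. Then one of the values $t=\pm\sqrt{-g_1(w)}$ makes both expressions in (4) vanish, which we have excluded. Moreover, $R(w)<0$ implies $g_1(w)<0$. Therefore

$$\{w\in E\cap P:\ R(w)<0\}=\{w\in E\cap P:\ R(w)\le0,\ g_1(w)\le0\},$$

and this set is both open and closed in $E\cap P$.

It is also nonempty. Indeed, if $\bar x=\bar w+\bar td$, then $\bar w\in E\cap P$ and

$$g_1(\bar w)=-\bar t^{\,2}-1,\qquad g_2(\bar w)=-2\bar t\beta_2(\bar w),\qquad R(\bar w)=-4\beta_2(\bar w)^2\le0.$$

Since $E\cap P$ is connected, the claim follows.

*Step 2: restriction to an affine space.* Write $\hat x=\hat w+\hat td$ and let $A=\hat w+\operatorname{range}\Sigma$. Since $\Sigma G_kd=0$, both $\beta_1$ and $\beta_2$ are constant on $A$. Thus $A\subseteq P$, and $\beta_2$ takes a single value $\beta$ on $A$. We have $L(\hat w)=L(\hat x)\le L[\hat x,\Sigma]<v$. Hence $R(\hat w)<0$, which forces $\beta\ne0$.

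Consider the quadratic function

$$\psi(w)=\frac{\hat t}{\beta}\,g_2(w+\hat td)-g_1(w+\hat td).$$

By assumption, $\psi[\hat w,\Sigma]=0$. For $w\in A$, (4) gives

$$\psi(w)=\Big(\hat t+\frac{g_2(w)}{2\beta}\Big)^2-\frac{R(w)}{4\beta^2},$$

so that $\psi>0$ on $A\cap E$ by Step 1.

Choose $v'$ with $L[\hat x,\Sigma]<v'<v$. Since $L(\hat w)<v'$, the S-lemma gives $\tau\ge0$ such that $h=\psi+\tau(L-v')$ is nonnegative on $A$. In particular, the matrix of $h$ is positive semidefinite on $\operatorname{range}\Sigma$, and

$$0\le h(\hat w)\le h[\hat w,\Sigma]=\tau\,(L[\hat x,\Sigma]-v').$$

It follows that $\tau=0$ and $\psi(\hat w)=h(\hat w)=0$. This contradicts $\hat w\in A\cap E$. □

We can now prove the main result.

**Theorem 2.1.** *Under Assumption 1.1, let $(\bar x,dd^T)$ be an optimal solution of (2), and let $U=\operatorname{span}\{Q_1d,Q_2d\}$. Then $p(U)=p^*$.*

**Proof.** Let $\bar p$ be the optimal value of (2). This problem is convex in $(x,X)$ and satisfies Slater's condition. Hence there exist $\lambda_1,\lambda_2\ge0$ such that $F=f_0+\lambda_1f_1+\lambda_2f_2$ satisfies

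$$F[x,\Sigma]\ge\bar p\qquad\text{for all }x\text{ and all }\Sigma\succeq O.$$

The matrix $H$ of $F$ is therefore positive semidefinite. From

$$\bar p\ge F[\bar x,dd^T]=F(\bar x)+d^THd\ge\bar p+d^THd$$

we get $Hd=0$. Along each line with direction $d$, the function $F$ is then affine and bounded from below, hence constant.

Introduce two slack variables and set

$$g_k(x,\sigma)=f_k(x)+\sigma_k^2,\qquad L=f_0+\lambda_1g_1+\lambda_2g_2=F+\lambda_1\sigma_1^2+\lambda_2\sigma_2^2.$$

Let $(\hat x,\Sigma)$ be feasible for (2), with $\Sigma Q_1d=\Sigma Q_2d=0$. Extend $\hat x$ by $\hat\sigma_k=\sqrt{-f_k[\hat x,\Sigma]}$, extend $\bar x$ by $\bar\sigma_k=\sqrt{-f_k[\bar x,dd^T]}$, and extend $d$ and $\Sigma$ by zeros. The hypotheses of Lemma 2.1 hold, and

$$L(\bar x,\bar\sigma)=\bar p\le f_0[\hat x,\Sigma]=L[(\hat x,\hat\sigma),\Sigma].$$

For each $v>f_0[\hat x,\Sigma]$, the lemma gives a feasible point of (1) with objective value below $v$. Thus $p^*\le p(U)$. The opposite inequality always holds. □

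**Remark 2.1.** Equivalently, $p^*$ is the infimum of the Shor bounds over the parallel slices $\{x:d^TQ_1x=\tau_1,\ d^TQ_2x=\tau_2\}$. We do not claim that each slice has an exact relaxation, only that none has a bound below $p^*$.

## 3. The case of simultaneously diagonalizable matrices

As in [4,13], given an optimal solution $(\bar y,\bar z)$ of (3), let

$$J^*=\{i:\bar z_i>\bar y_i^2\}.$$

We can always obtain $|J^*|\le1$. Indeed, suppose that $i,j\in J^*$ are distinct. Some nonzero direction in the four variables $y_i,z_i,y_j,z_j$ leaves the three linear functions in (3) unchanged. The set $\{y_i^2\le z_i,\ y_j^2\le z_j\}$ contains no line. Moving along this direction or its opposite, we therefore reach an optimal solution with a smaller set $J^*$.

If $J^*=\emptyset$, the relaxation is exact. The other case is settled by the next theorem.

**Theorem 3.1.** *Under Assumption 1.1, if an optimal solution of (3) has $J^*=\{j\}$, then $p(\{j\})=p^*$.*

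**Proof.** Let $d=(\bar z_j-\bar y_j^2)^{1/2}e_j$. Then $(\bar y,dd^T)$ solves (2), and $Q_1d,Q_2d$ are multiples of $e_j$. Apply Theorem 2.1. □

The equation cannot be dropped in general. The problem $\min\{-y^2-y:\ y^2\le1,\ y\le0\}$ has value $0$, while its relaxation has value $-1$.

We give two consequences. Let $C$ be the feasible set of (3), and let $C_j=\{(y,z)\in C:z_j=y_j^2\}$.

**Corollary 3.1.** *If $C$ is bounded and contains a point at which both linear inequalities are strict, then*

$$\operatorname{conv}\Big(\bigcap_{j=1}^nC_j\Big)=\bigcap_{j=1}^n\operatorname{conv}(C_j).$$

**Proof.** Both sets are compact and convex, and the first is contained in the second. Assumption 1.1 holds for every linear objective. By Theorem 3.1 and the discussion preceding it, the infimum of such an objective over the first set equals its infimum over some $C_j$. Hence it does not exceed the infimum over the second set. The reverse inclusion follows by separation. □

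Thus the convex hull is obtained by convexifying one variable at a time, in a single round.

The second consequence concerns branching. Let $J^*=\{j\}$, and scale the problem so that $|a_{kj}|\le1$ for $k=0,1,2$. Assume that $|y_j|\le1$ on $C$. Split $[-1,1]$ into $N$ equal intervals. For each interval $[l,u]$, solve (3) with the additional secant inequality

$$z_j\le(l+u)y_j-lu,$$

and let $\ell_N$ be the smallest of the $N$ optimal values.

**Corollary 3.2.** *Under Assumption 1.1 and the above normalization,*

$$\inf\{f_0(y):\ f_1(y),f_2(y)\le N^{-2}\}-N^{-2}\ \le\ \ell_N\ \le\ p^*.$$

**Proof.** Each feasible point of (1) yields a feasible point of one of the $N$ problems, so $\ell_N\le p^*$.

Let $v>\ell_N$, and take a point $(y,z)$ that is feasible for one of these problems and has value below $v$. Then

$$s:=z_j-y_j^2\le(u-y_j)(y_j-l)\le N^{-2}.$$

We need a point $y'$ with $f_1(y'),f_2(y')\le N^{-2}$ and $f_0(y')<v+N^{-2}$. If $\bar z_j-\bar y_j^2\le s$, we can take $y'=\bar y$.

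Otherwise, replace each $f_k$, $k=0,1,2$, with $f_k+a_{kj}s$. After a shift of $z_j$, the relaxation of the new problem is (3) with the further restriction $z_j\ge y_j^2+s$. The point $(\bar y,\bar z)$ is still optimal, with $J^*=\{j\}$. Moving it slightly towards a strictly feasible point of (3) shows that Assumption 1.1 still holds. Finally, $(y,z)$ satisfies the restored equation of the new problem. Theorem 3.1 then gives $y'$ with $f_k(y')+a_{kj}s\le0$ for $k=1,2$ and $f_0(y')+a_{0j}s<v$. □

Hence, after the root, $\lceil\varepsilon^{-1/2}\rceil$ independent second-order cone problems give a bound with tolerance $\varepsilon$ in both objective and constraints, for every $n$.

## 4. The case of general matrices: one equation is not enough

At a global minimizer of (1) with linearly independent constraint gradients, the Hessian of the Lagrangian has at most one negative eigenvalue [17]. One might thus expect a single, well-chosen direction to suffice even without the SD assumption. This is false.

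**Theorem 4.1.** *There exists a strictly feasible instance of (1), with $n=5$ and $Q_1,Q_2\succ O$, such that $p(U)<p^*$ for every subspace $U$ with $\dim U\le1$.*

**Proof.** We build a problem with three pairs of global minimizers, which impose incompatible conditions on $U$.

*Step 1: the data.* The variables are $(t,\xi,\eta,w_{-1},w_0,w_1)$ with $w_{-1}+w_0+w_1=1$. We identify this space with $\mathbb R^5$ by eliminating $w_0$. The indices $i,j$ range over $\{-1,0,1\}$. For parameters $\kappa,\delta\ge0$, define six points

$$x_i^\pm:\qquad t=i\pm\delta i^2,\quad \xi=\pm1,\quad \eta=\pm i,\quad w=e_i,$$

and three quadratic functions

$$L_i=c_i(\eta-i\xi)^2-2(t-i-\delta i^2\xi)^2+\sum_{j\ne i}w_j\big(\alpha_{ij}w_j+\gamma_{ij}(\eta-i\xi)\big),$$

where $c_0=1-\kappa$, $c_{\pm1}=1$, and

$$\alpha_{ij}=(j-i)^2\big(2-c_i+2\delta^2(i+j)^2\big),\qquad \gamma_{ij}=4\delta(j^2-i^2).$$

At $x_j^\pm$ we have $\eta-i\xi=\pm(j-i)$ and $t-i-\delta i^2\xi=(j-i)(1\pm\delta(i+j))$. Substitution shows that each $L_i$ vanishes at all six points and that $\nabla L_i(x_i^\pm)=0$. Set

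$$f=L_0,\qquad g_1=\tfrac12(L_1+L_{-1})-(1+\kappa)L_0,\qquad g_2=\tfrac14(L_{-1}-L_1).$$

Each $L_i$ is a positive multiple of $f$ plus a linear combination of $g_1,g_2$. Hence the six points are stationary points of $f$ on $V=\{g_1=g_2=0\}$, with $f=0$.

*Step 2: for suitable $\kappa,\delta>0$, the set $Z=\{x\in V:f(x)\le0\}$ consists of these six points.* Let $W=w_1^2+w_{-1}^2$. For $\delta=0$,

$$
\begin{aligned}
f&=(1-\kappa)\eta^2+(1+\kappa)W-2t^2,\\
g_1&=\xi^2+\kappa^2\eta^2+2\kappa t^2+w_0^2+(1-2\kappa-\kappa^2)W-2,\\
g_2&=\xi\eta+w_1^2-w_{-1}^2-2t,
\end{aligned}
$$

and

$$
(1+\kappa t^2)f-2tg_2+t^2g_1=(\eta-t\xi)^2+\sum_j(j-t)^2w_j^2+\kappa(t^2-1)(\eta^2-W). \tag{5}
$$

First let $\kappa=0$. By (5), $f$ is a sum of squares on $V$. At a point of $Z$ we must have $w=e_i$ and $t=i$ for some $i$, and then $\xi=\pm1$ and $\eta=i\xi$. So $Z$ consists of the six points.

These points are nondegenerate: the gradients of $g_1,g_2$ are independent there, and the Hessian of $f|_V$ is positive definite. Independence follows from $\partial_tg_1=0$, $\partial_\xi g_1=\pm2$ and $\partial_tg_2=-2$. For definiteness, take a tangent vector that annihilates the differentials of $\eta-t\xi$ and of all $(j-t)w_j$. It has $\dot t=0$, $\dot w=0$ and $\dot\eta=i\dot\xi$. Tangency to $g_1=0$ gives $\dot\xi=0$, so the vector is zero.

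These properties persist under small changes of the parameters, provided that $Z$ stays in a fixed compact set. Indeed, near each of the six points the implicit function theorem gives a chart of $V$ in which $f$ remains strongly convex on a fixed ball. The stationary point $x_i^\pm$ is then the only point of $Z$ in that chart. Compactness excludes points of $Z$ outside the six neighborhoods. We apply this observation twice.

For $\delta=0$ and $0\le\kappa\le1/4$, the right-hand side of (5) is positive when $|t|\ge2$, because $w\ne0$ and $(|t|-1)^2\ge(t^2-1)/3$. So $|t|<2$ on $Z$. Moreover, $g_1=0$ bounds $\xi$ and $w$, and $f\le0$ bounds $\eta$, uniformly in $\kappa$. We can therefore fix a small $\kappa>0$ for which the properties hold.

For this $\kappa$, the function $g_1$ is strongly convex, uniformly for small $\delta$. So $Z$ again stays in a compact set, and we can fix a small $\delta>0$.

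*Step 3: passing to inequalities.* Choose $\theta>0$ so small that $f_1=g_1+\theta g_2$ and $f_2=g_1-\theta g_2$ are strongly convex. Let $f_0=f-\rho(f_1+f_2)$. The feasible set of (1) is compact, and it has a strictly feasible point because the two gradients at $x_i^\pm$ are independent. On this set,

$$f_0=f+\rho(|f_1|+|f_2|).$$

Near the six points, the distance from $V$ is $O(|f_1|+|f_2|)$, and $f\ge0$ on $V$. On the remaining compact part of the feasible set where $f\le0$, the sum $|f_1|+|f_2|$ is bounded away from zero. Hence, for $\rho$ large enough, $f_0\ge0$ on the whole feasible set, and $p^*=0$.

*Step 4: no direction works.* Let $H_i$ be the matrix of $L_i$. Suppose that $h\perp U$ and $h^TH_ih<0$ for some $i$. For small $s>0$, the implicit function theorem gives $x(s)=x_i^++O(s)$ with $g_k[x(s),shh^T]=0$ for $k=1,2$. This pair is feasible for the problem defining $p(U)$. Its objective value is a positive multiple of

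$$L_i[x(s),shh^T]=s\,h^TH_ih+O(s^2)<0.$$

So it is enough to find such a vector $h$.

In the coordinates $(t,\xi,\eta,w)$, let $e=(1,0,0,0)$ and $d_i=(\delta i^2,1,i,0)$. By the definition of $L_i$,

$$H_id_i=0,\qquad e^TH_ie=-2,\qquad 2\delta e=d_1+d_{-1}-2d_0.$$

Let $U=\operatorname{span}\{u\}$. If $u^Td_i\ne0$ for some $i$, take $h=e-(u^Te/u^Td_i)\,d_i$. Otherwise, the last identity gives $u^Te=0$, and we take $h=e$. In both cases $h\perp U$ and $h^TH_ih=-2$. □

## 5. The case of additional linear constraints

We return to separable functions and consider

$$
\min\{f_0(y):\ f_1(y)=\|y\|^2-1\le0,\ f_2(y)\le0,\ By\le b\}, \tag{6}
$$

where $B$ has $m\ge1$ rows. Now $p^*$ is the optimal value of (6), and $p(J)$ is defined after adding $By\le b$ to (3). In this section we count only the coordinate equations $z_j=y_j^2$.

When $f_2$ is absent, a dimension count of the kind used in [12] gives the answer.

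**Proposition 5.1.** *Assume that $f_2$ is absent and $m\le n$. If $J$ consists of $m$ indices with the smallest coefficients $a_{0i}$, then $p(J)=p^*$. In general, $m-1$ equations do not suffice.*

**Proof.** Take a feasible point of the problem defining $p(J)$, with $z_j>y_j^2$ for some $j\notin J$. There exists $h\ne0$, supported on $J\cup\{j\}$, with $Bh=0$. Move $y$ to $y+th$, preserve the equations in $J$, and adjust $z_j$ so that $\sum_iz_i$ stays constant.

Then $z_j-y_j^2$ is a strictly concave quadratic function of $t$, with a root on each side of $0$. The objective is concave in $t$, since its leading coefficient is $\sum_{i\in J}(a_{0i}-a_{0j})h_i^2\le0$. So one of the two roots is at least as good as $t=0$. Repeating this for each $j\notin J$ proves the first claim.

For the second, minimize $-\sum_{i=1}^m(y_i^2+y_i)$ over the unit ball of $\mathbb R^m$ with $y\le0$. Here $p^*=0$, while $y=0$, $z=e_j$ has value $-1$ for any $j\notin J$. □

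With a second quadratic constraint, no bound independent of $n$ exists, so we also consider approximations. Let $p^*_\varepsilon$ be the optimal value of (6) when $f_2\le0$ is replaced with $f_2\le\varepsilon$. We call $J$ *$\varepsilon$-exact* if

$$p(J)\ge p^*_\varepsilon-\varepsilon.$$

We call (6) *normalized* if $|a_{0i}|,|a_{2i}|\le1$ for all $i$.

**Theorem 5.1.** *For all $m\ge1$ and $N\ge2$, there is a normalized instance of (6), with $n=mN+1$ and $f_2$ strictly convex, in which no proper subset of $\{1,\dots,n\}$ is $\varepsilon$-exact for $0\le\varepsilon\le1/(25000N^2)$. In particular, exactness requires all $n$ equations.*

**Proof.** Let $\Delta=1/(2N)$ and $\tau_j=j\Delta$ for $j=1,\dots,N$. The variables are $t\in\mathbb R$ and $Y_1,\dots,Y_N\in\mathbb R^m$. Define

$$M_0=\sum_j\|Y_j\|^2-1,\qquad M_1=\sum_j\tau_j\|Y_j\|^2-t,\qquad M_2=\sum_j\tau_j^2\|Y_j\|^2-t^2.$$

The $m$ linear constraints are $\ell:=\sum_jY_j\le0$, and

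$$f_1=M_0-M_2,\qquad f_2=f_1+M_1,\qquad f_0=M_2-2f_1-2f_2-\sum_{i=1}^m\ell_i.$$

In the variables $t$ and $\sqrt{1-\tau_j^2}\,Y_j$, the constraint $f_1\le0$ is the unit ball, $f_2$ is strictly convex, and all quadratic coefficients have absolute value at most $6$. The normalized instance is obtained by dividing $f_0$ and $f_2$ by $6$.

We first show that $p(J)\le0$ for every proper subset $J$.

- If the equation of an entry of $Y_j$ is missing, set $Y=0$ and $t=\tau_j$, and give the value $1$ to the variable replacing the square of that entry.
- If the equation of $t$ is missing, set $Y_1=-Y_2=e_1/\sqrt2$, the other $Y_j$ to zero, and $t=(\tau_1+\tau_2)/2$. Give the value $(\tau_1^2+\tau_2^2)/2$ to the variable replacing $t^2$.

In both cases $\ell$ and the relaxed versions of $M_0,M_1,M_2$ vanish, as required.

Next, take any point with $f_1\le0$, $f_2\le6\varepsilon$ and $\ell\le0$. We have $|t|\le1$ and

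$$S:=\sum_j(\tau_j-t)^2\|Y_j\|^2=(1+t^2)M_2-2t(f_2-f_1)+t^2f_1.$$

Hence $M_2\ge S/2-|f_1|-|f_2|$. Put $D=S/2+|f_1|+|f_2|+\|\ell\|_1$. Using $-f_2\ge|f_2|-12\varepsilon$, we obtain

$$
f_0\ge D-24\varepsilon,\qquad \sum_j\|Y_j\|^2=1+f_1+M_2\ge1-2D. \tag{7}
$$

Let $\tau_r$ be a grid point nearest to $t$, so that $|\tau_j-t|\ge|j-r|\Delta/2$ for all $j$. The Cauchy–Schwarz inequality gives $\sum_{j\ne r}\|Y_j\|\le4\sqrt S/\Delta$. Since $Y_r=\ell-\sum_{j\ne r}Y_j$,

$$\sum_j\|Y_j\|\le D+8\sqrt{2D}/\Delta.$$

If $D\le\Delta^2/200$, the right-hand side is below $0.81$, while $1-2D>0.99$. This contradicts (7). Therefore $D>1/(800N^2)$, and for the normalized instance

$$6(p^*_\varepsilon-\varepsilon)\ge\frac1{800N^2}-30\varepsilon>0.\qquad\square$$

The matching upper bound uses a classical fact [6]: every compact convex subset of $[-1,1]^2$ lies within distance $\varepsilon$ of an inscribed polygon with $O(\varepsilon^{-1/2})$ vertices. We apply it repeatedly, following the peeling idea of [1].

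**Theorem 5.2.** *For $0<\varepsilon\le1$, every normalized instance of (6) has an $\varepsilon$-exact set of size $O(m/\sqrt\varepsilon)$, with an absolute implied constant. This order is the best possible.*

**Proof.** Let $c_i=(a_{0i},a_{2i})$. By the fact above and Carathéodory's theorem, each index set $I$ has a subset $I'$ of size $O(\varepsilon^{-1/2})$ such that $\operatorname{conv}\{c_i:i\in I\}$ lies within distance $\varepsilon$ of $\operatorname{conv}\{c_i:i\in I'\}$. Extract such subsets $J_1,\dots,J_{m+4}$ successively, each from the indices not yet used, and let $J$ be their union. If the indices run out, there is nothing to prove.

Let $(y,z)$ be feasible for the problem defining $p(J)$. Put $s_i=z_i-y_i^2$ and $s=\sum_is_i\le1$. We may assume $s>0$. The point $c=\sum_is_ic_i/s$ is a convex combination of points that were never extracted. So for each $l$ there is a unit vector $h^l$, supported on $J_l$, with

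$$\Big\|\sum_i(h^l_i)^2c_i-c\Big\|\le\varepsilon.$$

The span of these $m+4$ vectors contains a unit vector $h$ orthogonal to the $m$ rows of $B$ and to $\nabla f_0(y),\nabla f_1(y),\nabla f_2(y)$. Since the supports are disjoint, $\|\sum_ih_i^2c_i-c\|\le\varepsilon$ as well.

Then $y'=y+\sqrt s\,h$ satisfies $By'=By$ and $\|y'\|^2=\sum_iz_i\le1$. Moreover, $f_0(y')$ and $f_2(y')$ differ from their relaxed values at $(y,z)$ by at most $s\varepsilon\le\varepsilon$. Hence $J$ is $\varepsilon$-exact.

For $\varepsilon\le10^{-5}$, Theorem 5.1 with $N=\lfloor(25000\,\varepsilon)^{-1/2}\rfloor$ shows that the order cannot be improved. □
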